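# Worst-case convergence rate of symmetric Tucker tensor decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how slowly projected gradient descent (PGD) can converge when it computes a rank-$r$ Tucker approximation of a symmetric tensor of order $d$ and dimension $n$. Jin, Kileel, Kolda and Ward proved that, for small step sizes, the subspace error after $t$ steps is $O(t^{-\alpha})$ for an unspecified $\alpha>0$. For $d\ge3$ and $r,n-r\ge9$, we show that the best exponent valid for all tensors and all initializations is $d^{-\Theta(r(n-r))}$. Its reciprocal is thus exponential in the dimension of the Grassmannian, which can be quadratic in $n$. We also treat generic initializations. Let $n\ge50$, and suppose that $d\ge6$, or that $d\ge4$ and $r\le10\sqrt{n-r}$. We construct a tensor with a global maximizer that PGD approaches with exponent at most $2^{-cr(n-r)}$ from almost every point of its open basin, where $c>0$ is absolute. When $r\le10\sqrt{n-r}$, this tensor is a sample moment.

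## 1 Introduction

The *symmetric Tucker decomposition* compresses a symmetric tensor of order $d$ and dimension $n$ by restricting it to an $r$-dimensional subspace. A main use is feature extraction from *sample moments* $\frac1p\sum_{i=1}^p x_i^{\otimes d}$, where the subspace itself is the desired output.

Jin, Kileel, Kolda and Ward [8] compute this subspace by projected gradient descent (PGD). For small step sizes, they prove convergence to a first-order critical point from every initialization, at an algebraic rate [8, Theorem 6.1]. With a constant step size, the limit is second-order critical for almost every initialization [8, Theorem 6.2]. The exponent of the rate comes from the Łojasiewicz inequality and is left unspecified. We ask how large an exponent can be guaranteed.

### 1.1 Related works

For rank-one approximation, Espig and Khachatryan [4] exhibit sublinear convergence of alternating least squares. Hu and Li [6] give an explicit sublinear guarantee for the higher-order power method. Hu and Ye [7] do so for orthogonal low-rank approximation, using the effective Łojasiewicz inequality of D'Acunto and Kurdyka [2]. Our positive result, Proposition 3.3, is a routine adaptation of this approach.

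For Tucker decomposition, convergence of higher-order orthogonal iteration is studied in [11, 15]. Fahrbach and Ghadiri [5] prove tight lower bounds on its approximation ratio, which is a separate matter from its rate. Sharp Łojasiewicz exponents for deep matrix factorization appear in [3], and hardness of quadratic optimization on the Grassmannian in [10]. We know of no earlier Tucker example whose slowness grows with $r(n-r)$.

We borrow two devices. Chains of equations $z_{j+1}=z_j^k$ are the classical source of very flat polynomials; see Kollár [9]. The index pattern $(j,\,j+i,\,j+2i)$ in Section 3.4 is that of Ruzsa and Szemerédi [12].

### 1.2 Our contributions

Write $m=n-r$. We determine the worst-case exponent up to a constant factor in its logarithm, in the ranges of Table 1. In the last two rows this factor depends on $d$.

**Table 1.** Worst-case exponents, defined in Section 2.3. Here $c>0$ is absolute.

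| initializations | range | bounds |
|---|---|---|
| all | $d\ge3$ and $r,m\ge9$ | $(6d)^{-3rm}\le\alpha_{\rm all}\le(d-1)^{-rm/132}$ |
| almost all | $n\ge50$, $d\ge4$, $r\le10\sqrt m$ | $(6d)^{-3rm}\le\alpha_{\rm ae}\le2^{-crm}$ |
| almost all | $n\ge50$, $d\ge6$, any $r$ | $(6d)^{-3rm}\le\alpha_{\rm ae}\le2^{-crm}$ |

The main point is the product $rm$. A chain with one link per ambient coordinate is flat only to an order exponential in $n$. We need a link for a constant fraction of the $rm$ coordinates of the Grassmannian. The Tucker cost is the norm of a whole core tensor, so it gives no direct access to individual coordinates. Our first construction reaches them through auxiliary subspaces that act as Lagrange multipliers. Our second performs order $\rho^2$ *successive* squarings inside a single product of $\rho\times\rho$ matrices, and encodes many such products in one tensor.

## 2 Symmetric Tucker tensor decomposition

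### 2.1 Notation and background

We identify a symmetric tensor $X$ with the form $X(v)=\langle X,v^{\otimes d}\rangle$, and give forms the tensor inner product. Distinct monomials are orthogonal, and $\langle a^{\otimes d},X\rangle=X(a)$. Multiplying every mode by a matrix $Q$ gives the form $X\circ Q$.

The Grassmannian $\mathrm{Gr}(n,r)$ consists of the rank-$r$ orthogonal projectors on $\mathbb R^n$, where $1\le r<n$. The best Tucker approximation maximizes
$$f(P)=\|X\circ P\|^2,\qquad P\in\mathrm{Gr}(n,r).$$

We write $a\asymp b$ if $a/b$ lies between positive constants. The constants in $\asymp$ and $O$ may depend on the tensor, and in rates also on the steps and the initialization. Those in $\Theta$ are absolute. Coordinates are real-analytic, and a *unit* is an analytic function that is nonzero at the base point.

### 2.2 PGD algorithm

Define the positive semidefinite matrix $w(P)$ by
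$$a^\top w(P)\,b=\tfrac1d\langle(\partial_aX)\circ P,\ (\partial_bX)\circ P\rangle. \tag{2.1}$$
The Riemannian gradient is $\operatorname{grad}f=(I-P)wP+Pw(I-P)$ [8, Proposition 6.3]. In terms of projectors, Algorithm 1 of [8] reads $P_{t+1}=\phi_{\gamma_t}(P_t)$, where $\phi_\gamma(P)$ projects onto the range of $(I+2\gamma w(P))P$. Steps are *admissible* if $\inf\gamma_t>0$ and $\sup\gamma_t$ is below a sufficiently small threshold depending on $X$ and $r$.

Split $\mathbb R^n$ into orthogonal blocks, and let $\mathcal M$ be the manifold of block diagonal projectors with a prescribed rank in each block. We call $\mathcal M$ *invariant* if $w(P)$ is block diagonal for all $P\in\mathcal M$. The Grassmannian itself is the case of one block.

**Lemma 2.1.** *An invariant $\mathcal M$ is preserved by $\phi_\gamma$. In local coordinates $u$ on $\mathcal M$,*
$$\Delta:=\phi_\gamma(u)-u=\gamma\,G(u,\gamma)\nabla f(u),$$
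*where $G$ is analytic, and is symmetric positive definite if $\gamma=0$ or $\nabla f(u)=0$. Hence, locally and uniformly for small $\gamma$,*
$$|\Delta|\asymp\gamma|\nabla f|,\qquad \langle\nabla f,\Delta\rangle\asymp\gamma|\nabla f|^2,\qquad f(u+\Delta)-f(u)\asymp\gamma|\nabla f|^2. \tag{2.2}$$

The proof is in Appendix B.

### 2.3 Problem statement

Let $\alpha_{\rm all}(n,r,d)$ be the supremum of the $\alpha$ with the following property. For every tensor, every sufficiently small constant step and every initialization, $\|P_t-P_\infty\|=O(t^{-\alpha})$, where $P_\infty=\lim P_t$. Define $\alpha_{\rm ae}\ge\alpha_{\rm all}$ in the same way with *almost every* initialization. These two numbers limit what can be added to the two theorems of [8].

## 3 Convergence analysis

### 3.1 Main statements

The first theorem concerns guarantees that cover every initialization.

**Theorem 3.1.** *Let $d\ge3$ and $r,m\ge9$. Put*
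$$p=\lfloor (r-5)/4\rfloor,\qquad q=\lfloor (m-6)/3\rfloor,\qquad L=2(d-1)^{pq}.$$
*There is a tensor such that, for every sufficiently small constant step, some PGD sequence converges to a critical point $P_*$ with*
$$\|P_t-P_*\|\asymp t^{-1/(L-2)}. \tag{3.1}$$
*In particular, $\alpha_{\rm all}\le(d-1)^{-pq}\le(d-1)^{-rm/132}$.*

The limit in that construction is a saddle. The next theorem shows that slow convergence also occurs at a best approximation, from a set of positive measure.

**Theorem 3.2.** *There is an absolute constant $c>0$ with the following property. Let $n\ge50$, and assume either*

*(a) $d\ge4$ and $r\le10\sqrt m$, or*

*(b) $d\ge6$.*

*Then there are a tensor, an isolated global maximizer $P_*$ of $f$, and an integer $L\ge2+2^{crm}$ such that:*

1. *for every sufficiently small constant step, the basin of $P_*$ is open and almost every initialization in it satisfies (3.1);*
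2. *on some nonempty open set of initializations, (3.1) holds for all admissible steps.*

*In case (a) the tensor is a sample moment. In both cases $\alpha_{\rm ae}\le2^{-crm}$.*

The matching guarantee is as follows.

**Proposition 3.3.** *Let $d\ge2$. For every tensor, all admissible steps and every initialization, $\|P_t-P_\infty\|=O(t^{-\alpha})$ with $\alpha=(6d)^{-3rm}$.*

We prove the theorems in Sections 3.3 and 3.4, and the proposition in Appendix C. Appendix A states the results we quote. The supporting lemmas are proved in Appendices B and D.

**Remark 1.** Along the slow sequences, $\|\operatorname{grad}f(P_t)\|\asymp t^{-(L-1)/(L-2)}$. The gradient therefore decays faster than $1/t$ while the subspace barely improves. A gradient of size $\tau$, as in the stopping test of [8], is compatible with a subspace error of order $\tau^{1/(L-1)}$.

**Remark 2.** The statements are asymptotic and concern specially built tensors. We do not claim that $P_*$ is the only global maximizer in Theorem 3.2, or that the eigenvector initialization of [8] lies in the slow set.

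### 3.2 Flat critical points

**Definition 1.** Let $L\ge4$ be even. A point $P_*\in\mathcal M$ is *flat of order $L$* if, in some coordinates $(s,z)$ on $\mathcal M$ centered at $P_*$,
$$f=f(P_*)-s^L+\sum_i\pm z_i^2 .$$
It is a *flat maximum* if all the signs are negative.

We will use the following test. If in some coordinates
$$f(P_*)-f\asymp|u|^2+s^{2K},\qquad K\ge2, \tag{3.2}$$
then $P_*$ is a flat maximum of order $2K$. Indeed, Theorem A.1 eliminates $u$ and leaves $f(P_*)$ minus an analytic function comparable to $s^{2K}$. It remains to rescale $s$.

**Lemma 3.4.** *Let $P_*$ be flat of order $L$ on an invariant $\mathcal M$. For every sufficiently small constant step, some PGD sequence satisfies (3.1).*

**Lemma 3.5.** *Let $P_*$ be a flat maximum of order $L$ on $\mathrm{Gr}(n,r)$. Then conclusions 1 and 2 of Theorem 3.2 hold.*

It therefore suffices to construct flat points of high order.

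### 3.3 Slow convergence to first-order critical points

The next lemma describes how an auxiliary subspace creates a penalty term.

**Lemma 3.6.** *Let $\Gamma(a)$ be a symmetric $2\times2$ block matrix, analytic in $a$, with $\Gamma_{21}(0)=0$. Suppose that at $a=0$ all eigenvalues of $\Gamma_{11}$ lie strictly above, respectively below, those of $\Gamma_{22}$. For small $a$, the function $S\mapsto\operatorname{tr}(S\Gamma(a))$ on projectors has a unique critical point near $\operatorname{diag}(I,0)$. It is nondegenerate, and its value is $\operatorname{tr}\Gamma_{11}+\Psi$, respectively $\operatorname{tr}\Gamma_{11}-\Psi$, where $\Psi\asymp\|\Gamma_{21}\|^2$.*

*Proof of Theorem 3.1.* Put $k=d-1$.

**Step 1: coordinates.** Let $V$ have coordinates $x_0,\dots,x_p,y_0,\dots,y_q$, with basis vectors $e_a$ and $e_j'$. For a rank-$p$ projector $R$ on $V$, write
$$R_{ab}=e_a^\top Re_b,\qquad z_{ja}=e_j'^\top Re_a .$$
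Let $R_*$ project onto $\{y=0,\ \sum_a x_a=0\}$. At $R_*$ we have $R_{aa}=\mu:=p/(p+1)$ and $R_{0a}\ne0$, and the matrix $(R_{ab})_{1\le a,b\le p}$ is positive definite.

The functions $R_{aa}-\mu$ and $z_{ja}$, for $1\le a\le p$ and $0\le j\le q$, are coordinates at $R_*$. To see this, let $\nu=(p+1)^{-1/2}\sum_a e_a$. A tangent vector has the form
$$\nu h^\top+h\nu^\top+\sum_j(e_j'h_j^\top+h_je_j'^\top),\qquad h,h_j\in\operatorname{range}R_* .$$
The differentials of our functions read off entries $1,\dots,p$ of $h$ and $h_j$, up to scale. These entries determine $h$ and $h_j$.

Now let $s=z_{0,1}$, and let $u$ list the functions
$$R_{aa}-\mu,\qquad g_{ja}=z_{j-1,a}^k-R_{0a}^{k-1}z_{ja}\ \ (1\le j\le q),\qquad z_{qa}-z_{0,a+1}\ \ (a<p).$$
Their linear parts show that $(s,u)$ are also coordinates. On the curve $u=0$, each $z_{ja}$ with $j\ge1$ is a unit times $z_{j-1,a}^k$, and each column starts where the previous one ends. Hence
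$$z_{qp}=s^K\cdot\text{unit}+O(|u|),\qquad K=k^{pq}. \tag{3.3}$$

**Step 2: the tensor.** We use the following blocks and ranks.

| block | $V$ | $U_1$ | $U_2$ | $U_3$ | $U_4$ | $\Lambda_2$ | $\Lambda_3$ | $\Lambda_4$ |
|---|---|---|---|---|---|---|---|---|
| dimension | $p+q+2$ | $p+q$ | $p$ | $2$ | $p+q+2$ | $2$ | $2$ | $1$ |
| rank | $p$ | $p$ | $p-1$ | $1$ | $p$ | $2$ | $2$ | $1$ |

The total rank is $4p+5\le r$ and the total corank is $3q+6\le m$. We fill up with one block of full rank and one of rank zero, on which the tensor will not depend. This defines $\mathcal M$.

Let $C_1,\dots,C_{p+q}$ be the forms
$$x_1^k,\dots,x_p^k,\quad y_0^k-x_0^{k-1}y_1,\ \dots,\ y_{q-1}^k-x_0^{k-1}y_q .$$
For $\delta>0$ and a positive diagonal matrix $D$ to be chosen, define
$$\begin{aligned}
M_{2,1}&=[e_1,\dots,e_{p-1},e_q'], & M_{2,2}&=[e_2,\dots,e_p,-e_0'],\\
M_{3,1}&=\sqrt\delta\,[e_p,e_q'], & M_{3,2}&=\sqrt{2\delta}\,[0,e_p], & M_{4,1}&=D.
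\end{aligned}$$
With $v\in V$, $\eta_i\in U_i$ and $\lambda_i\in\Lambda_i$, set
$$X=\sqrt d\,\sum_j\eta_{1,j}\,C_j(v)+\sqrt{d(d-1)}\,\sum_{i=2}^4\sum_l\lambda_{i,l}^{d-2}\;v^\top M_{i,l}\,\eta_i .$$

The *type* of a monomial is the multiset of blocks containing its variables. The form $X$ has four types, and any two of them share only one copy of $V$. Since $d-1\ge2$, the derivatives $\partial_aX$ and $\partial_bX$ have no type in common when $a,b$ lie in different blocks. Block diagonal projectors preserve types, and different types are orthogonal. By (2.1), $\mathcal M$ is invariant.

Let $R,S_1,\dots,S_4$ be the blocks of $P\in\mathcal M$ on $V,U_1,\dots,U_4$. Orthogonality of monomials gives
$$f=\sum_{i=1}^4\operatorname{tr}(S_i\Gamma_i),\qquad \Gamma_1=\big(\langle C_j\circ R,\,C_{j'}\circ R\rangle\big)_{j,j'},\qquad \Gamma_i=\sum_lM_{i,l}^\top RM_{i,l}\quad(i\ge2).$$

**Step 3: eliminating the $S_i$.** We apply Lemma 3.6 near $R_*$.

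- For $i=1$, use $\langle x_a^k\circ R,\,C\circ R\rangle=C(Re_a)$. The first diagonal block is $(R_{ab}^k)$, which is positive definite at $R_*$ by the Schur product theorem. The off-diagonal block is $(g_{ja})$, and the second diagonal block vanishes at $R_*$. The critical value is $\sum_aR_{aa}^k+\Psi_1$, with $\Psi_1\asymp\sum g_{ja}^2$.
- For $i=2$, the first diagonal block $(R_{ab}+R_{a+1,b+1})_{1\le a,b<p}$ is positive definite at $R_*$, where the second vanishes. The critical value is $\sum_{a<p}(R_{aa}+R_{a+1,a+1})+\Psi_2$, with $\Psi_2\asymp\sum_{a<p}(z_{qa}-z_{0,a+1})^2$. If $p=1$, this term is zero.
- For $i=3$, we have $\Gamma_3(R_*)=\delta\operatorname{diag}(\mu,2\mu)$, and the off-diagonal entry is $\delta z_{qp}$. The critical value is $\delta R_{pp}-\delta\Psi_3$, with $\Psi_3\asymp z_{qp}^2$.
- For $i=4$, the matrix $DRD$ is positive semidefinite of rank $p$. The projector onto its range is a nondegenerate critical point, with value $\operatorname{tr}(D^2R)$.

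None of the $\Psi_i$ depends on $\delta$ or $D$. The linear terms from $i=2,3$ add up to $\sum_ac_aR_{aa}$ for some constants $c_a$. Choose
$$D^2=c_0I-\sum_{a=1}^p(c_a+k\mu^{k-1})\,e_ae_a^\top,$$
with $c_0$ large. By Theorem A.1, $f$ is a nondegenerate sum of signed squares plus
$$F(R)=c_0p+\sum_{a=1}^p\big(R_{aa}^k-k\mu^{k-1}R_{aa}\big)+\Psi_1+\Psi_2-\delta\Psi_3 .$$

**Step 4: flatness.** The function $t^k-k\mu^{k-1}t$ has a nondegenerate local minimum at $\mu$. Thus
$$F-F(R_*)=\Psi-\delta\Psi_3,$$
where $\Psi\asymp|u|^2$ is independent of $\delta$. For small $\delta$, the function $F$ is strongly convex in $u$ near the origin.

By (3.3), its minimum over $u$ is at least $F(R_*)-O(s^{2K})$. Taking $u=0$ shows that the minimum is at most $F(R_*)-c's^{2K}$ for some $c'>0$. A second use of Theorem A.1 gives a point that is flat of order $2K=L$, and Lemma 3.4 applies.

Finally, $L-2\ge K$, $p\ge r/12$ and $q\ge m/11$. ∎

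### 3.4 Slow convergence to global maximizers

We now arrange for $f$ to be a constant minus a quantity comparable to a sum of squares.

**Definition 2.** A finite system of analytic equations is a *$K$-chain* at a point if, in some coordinates $(s,u)$ centered there, it generates the same ideal as $u_1,u_2,\dots,s^K$.

The squares of the equations in a $K$-chain sum to a quantity comparable to $|u|^2+s^{2K}$, as (3.2) requires.

Call a group of equations *regular* for a submanifold if they vanish on it and the common kernel of their differentials at the base point is its tangent space. Such equations generate the ideal of the submanifold. To recognize a chain, we may therefore restrict to that submanifold and examine the remaining equations.

The basic chain is a system of matrix equations. Fix $h,b\ge1$, and put $\rho=3h-2$ and $N=h^2$. The unknowns are $\rho\times\rho$ matrices $A^\beta,B^\beta$ for $1\le\beta\le b$, with rows and columns indexed from $0$. Write $C^\beta=A^\beta B^\beta$. For $0\le i,j<h$ and $\tau=ih+j$, set
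$$z^\beta_\tau=A^\beta_{j,\,j+i},\qquad c^\beta_\tau=C^\beta_{j,\,j+2i}.$$
The equations are:

- **(S1)** $B^\beta_{j+i,\,j+2i}=A^\beta_{j,\,j+i}$ for $0\le i,j<h$, and all other entries of $A^\beta,B^\beta$ vanish;
- **(S2)** $z^\beta_{\tau+1}=c^\beta_\tau$ for $\tau<N-1$;
- **(S3)** $z_0^{\beta+1}=c^\beta_{N-1}$ for $\beta<b$;
- **(S4)** $c^b_{N-1}=0$.

**Lemma 3.7.** *The system (S1)–(S4) is a $2^{bh^2}$-chain at the origin.*

The next two lemmas realize this system on the Grassmannian. In both, $c>0$ is absolute.

**Lemma 3.8.** *Let $m\ge12$ and $r\le10\sqrt m$. There are quadratic forms $g_i$ on $\mathbb R^n$ such that the equations $g_i\circ P=0$ are a $K$-chain at some point of $\mathrm{Gr}(n,r)$, with $K\ge2^{crm}$.*

**Lemma 3.9.** *Let $\max(r,m)\ge3$. Some system of affine equations in $P$ is a $K$-chain at a point of $\mathrm{Gr}(n,r)$, with $K\ge2^{crm}$.*

Three more lemmas turn equations into tensors. The first perturbs $|v|^d$, which is a multiple of the Gaussian moment.

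**Lemma 3.10.** *Let $d\ge4$ be even, and let $g_i$ be finitely many quadratic forms. For small $\varepsilon>0$, the tensor*
$$X=|v|^d-\varepsilon|v|^{d-4}\sum_ig_i(v)^2$$
*is a sample moment. For some constant $f_0$, we have $f_0-f(P)\asymp\sum_i\|g_i\circ P\|^2$ on all of $\mathrm{Gr}(n,r)$.*

**Lemma 3.11.** *Let $E$ be a polynomial of degree at most two in $P\in\mathrm{Gr}(n,r)$. There are $\binom{n+1}2$ symmetric matrices $A_j$ such that $E(P)+\sum_j\|PA_jP\|^2$ is constant.*

**Lemma 3.12.** *Let $1\le\ell<r$. Let $Y(\lambda,v)$ be a form of degree $d\ge2$ on $\mathbb R^\ell\oplus\mathbb R^{n-\ell}$ that is even in $v$ and satisfies $Y(\lambda,0)=0$. Suppose that $P'\mapsto\|Y\circ(I_\ell\oplus P')\|^2$ has a global maximizer on $\mathrm{Gr}(n-\ell,r-\ell)$ that is a flat maximum of order $L$. For large $M$, the cost of $X=M\sum_i\lambda_i^d+Y$ has such a maximizer on $\mathrm{Gr}(n,r)$.*

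*Proof of Theorem 3.2.* By Lemma 3.5, it suffices to produce a global maximizer that is a flat maximum of order $2K$, with $\log_2K=\Theta(rm)$.

**Case (a), even $d$.** The assumptions give $m\ge14$. Combine Lemmas 3.8 and 3.10 with (3.2).

**Case (a), odd $d$.** If $r\ge2$, take the tensor $X'$ of order $d-1$ just constructed for $(n-1,r-1)$. Apply Lemma 3.12 with $\ell=1$ and $Y=\lambda X'(v)$.

If $r=1$, take $X'$ for $(n-1,1)$ and let $X=\lambda X'(v)$. At the unit vector $(\cos\theta,\ \omega\sin\theta)$,
$$f=\cos^2\theta\,\sin^{2d-2}\theta\;X'(\omega)^2 .$$
The factor in $\theta$ has a nondegenerate global maximum in $(0,\pi/2)$, so (3.2) holds.

Every symmetric tensor of odd order is a sample moment. Indeed, $d$-th powers span, and real coefficients can be absorbed into the vectors.

**Case (b).** We may assume $r>10\sqrt m$, which forces $r\ge13$. Put $\ell=\lceil r/2\rceil$, $r'=r-\ell$ and $n'=n-\ell$. Then $n'\le r/2+r^2/100\le r^2/20$, so
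$$\binom{n'+1}2\le\frac{r^4}{400}\le\frac{\ell^4}{24}\le\binom{\ell+d-3}{d-2}.$$
The right side counts the monomials of degree $d-2$ in $\ell$ variables.

Let $E$ be the sum of squares of the equations from Lemma 3.9 on $\mathrm{Gr}(n',r')$, and take the matrices $A_j$ from Lemma 3.11. Choose distinct monomials $\pi_j(\lambda)$ of degree $d-2$, and put
$$Y=\sum_j\pi_j(\lambda)\,v^\top A_jv .$$
These summands are orthogonal. After scaling each $\pi_j$,
$$\|Y\circ(I_\ell\oplus P')\|^2=\sum_j\|P'A_jP'\|^2=\text{const}-E(P').$$
Now (3.2) and Lemma 3.12 finish the proof, since $r'm=\Theta(rm)$. ∎

**Example 3.13.** Let $x\in\mathbb R^r$ and $y\in\mathbb R^m$, with $m\ge2$, and read $x_2=0$ if $r=1$. Consider the quadrics
$$x_2y_1-x_1y_m,\qquad y_j^2-x_1y_{j+1}\ \ (1\le j\le m-2),\qquad y_{m-1}^2 .$$
On subspaces $y=Zx$, the first is linear in $Z$ and forces $y_1=sx_1$ and $y_m=sx_2$. The middle ones are then regular for the curve $y_j=s^{2^{j-1}}x_1$, $j<m$. On this curve the last becomes $s^{2^{m-1}}x_1^2$. So we have a $2^{m-1}$-chain.

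For $n=500$ and $r=5$, a size used in the experiments of [8], Lemma 3.10 gives a nearly Gaussian fourth moment with $L=2^{495}$. Lemma 3.8 supplies the additional factor of order $r$ in $\log L$.

## 4 Conclusion and future work

For $d\ge3$ and $r,n-r\ge9$, the algebraic rate in [8] has worst-case exponent $d^{-\Theta(r(n-r))}$. In the ranges of Theorem 3.2, the dependence on $r(n-r)$ persists for generic initializations converging to a best approximation. In those ranges, a substantially faster guarantee for PGD with small steps needs assumptions on the tensor.

Several questions remain open.

1. **Low orders.** Does Theorem 3.2 hold for $d=3$, or for $d=4,5$ at every rank?
2. **Dependence on the order.** Can the base $2$ in Theorem 3.2 be replaced by $d$?
3. **The leading constant.** Does $\log(1/\alpha_{\rm all})/(rm\log d)$ converge as $r,m,d\to\infty$? Our bounds place it asymptotically between $1/12$ and $3$.

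## Appendix A. Supporting theorems

**Theorem A.1** (Morse lemma with parameters [1]). *Let $g(a,z)$ be analytic, with $\nabla_zg(0)=0$ and $\nabla_z^2g(0)$ invertible. Let $g_0(a)$ be the value at the critical point of $g(a,\cdot)$ near $0$. After an analytic change of $z$ depending on $a$, we have $g=g_0(a)+\sum\pm z_i^2$, with the signature of $\nabla_z^2g(0)$.*

**Theorem A.2** (center manifold [14]). *Let a smooth local diffeomorphism fix $0$. Suppose that $1$ is a simple eigenvalue of its derivative there, and the only eigenvalue of modulus one. Then some $C^1$ curve through $0$, tangent to the eigenvector, contains the images of all its points near $0$.*

**Theorem A.3** ([2, Theorem 4.2]). *Let $g$ be a polynomial of degree $D\ge2$ in $N$ variables. Near a critical point $a_0$, we have $|g-g(a_0)|^{1-\theta}=O(|\nabla g|)$ with $1/\theta=D(3D-3)^{N-1}$.*

**Theorem A.4** ([13, Theorem 2.3]). *Let a sequence in $\mathrm{Gr}(n,r)$ stop at critical points and satisfy, for some $\sigma,\kappa>0$,*
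$$f(P_{t+1})-f(P_t)\ge\sigma\|P_{t+1}-P_t\|\,\|\operatorname{grad}f(P_t)\|,\qquad \|P_{t+1}-P_t\|\ge\kappa\|\operatorname{grad}f(P_t)\|.$$
*If $|f-f(P_\infty)|^{1-\theta}=O(\|\operatorname{grad}f\|)$ near a cluster point $P_\infty$, with $0<\theta<1/2$, then $\|P_t-P_\infty\|=O(t^{-\theta/(1-2\theta)})$.*

## Appendix B. Proofs of Lemmas 2.1 and 3.4–3.6

*Proof of Lemma 2.1.* Since $w(P)$ is block diagonal, the update acts on each block separately. Choose local analytic orthonormal frames $Q,Q_\perp$ for the range and kernel of $P$, adapted to the blocks. Put $H=Q_\perp^\top wQ$. The new subspace is spanned by $Q+Q_\perp W$, where
$$W=\gamma\,T(2H),\qquad T(H')=H'(I+2\gamma Q^\top wQ)^{-1}.$$
The operator $T$ is self-adjoint and positive definite, because $w\succeq0$.

The coordinates of the span of $Q+Q_\perp W$ are $u+J(u,W)W$, with $J$ analytic and $J(u,0)$ invertible. The derivative of $f$ in the direction $W$ is $\langle2H,W\rangle$, so $2H=J(u,0)^\top\nabla f$. Hence $G=J(u,W)\,T\,J(u,0)^\top$, which is symmetric positive definite when $W=0$. Continuity and Taylor's theorem give (2.2). ∎

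*Proof of Lemma 3.4.* Use the coordinates of Definition 1. We have
$$D\phi_\gamma(0)=I+\gamma G(0,\gamma)\nabla^2f(0). \tag{B.1}$$
This matrix is similar to a symmetric one, and for small $\gamma$ its eigenvalues are positive. The eigenvalue $1$ is simple, with eigenvector along the $s$-axis. Theorem A.2 gives a locally invariant $C^1$ curve tangent to that axis.

For a point on the curve, $\Delta$ is a chord of the curve. So $|\Delta_z|=o(|\Delta|)$ as $s\to0$. By (2.2),
$$\partial_sf\cdot\Delta_s\ge c'|\nabla f|\,|\Delta|$$
near the origin, for some $c'>0$. Therefore $\Delta_s$ has the sign of $\partial_sf=-Ls^{L-1}$, and $|\Delta_s|\asymp|\nabla f|\asymp|s|^{L-1}$.

Starting from a small $s_0>0$, we get $s_t-s_{t+1}\asymp s_t^{L-1}$. Thus $s_{t+1}^{2-L}-s_t^{2-L}\asymp1$, which gives (3.1). ∎

*Proof of Lemma 3.5.* Write $u=(s,z)$ and $\varphi=f(P_*)-f=s^L+|z|^2$. A superscript $+$ denotes the next iterate.

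For small $\eta$, the set $\mathcal N=\{\varphi<\eta\}$ in the chart is forward invariant by (2.2). There $|\nabla f|^2\asymp s^{2L-2}+|z|^2$, which is at least a constant times $\varphi^{2-2/L}$. Hence $\varphi_t=O(t^{-L/(L-2)})$ and $|u_t|=O(t^{-1/(L-2)})$. This proves the upper bound in (3.1), and shows that the basin is open.

By convexity, $(s^+)^L\ge s^L-L|s|^{L-1}|\Delta|$. With (2.2) and Young's inequality, this gives
$$\begin{aligned}|z^+|^2&\le|z|^2-c_1\gamma|\nabla f|^2+c_2\gamma|s|^{L-1}|\nabla f|\\&\le(1-2a\gamma)|z|^2+a\kappa\gamma\,s^{2L-2},\end{aligned} \tag{B.2}$$
for positive constants $c_1,c_2,a,\kappa$ independent of $\gamma$ and $\eta$. Define the open set
$$\mathcal H=\{u\in\mathcal N:\ |z|^2<\kappa s^{2L-2}\}.$$

In $\mathcal H$ we have $|s^+-s|=O(\gamma|s|^{L-1})$. So $(s^+)^{2L-2}\ge(1-a\gamma)s^{2L-2}$ once $\eta$ is small. Meanwhile (B.2) gives $|z^+|^2<\kappa(1-a\gamma)s^{2L-2}$. Thus $\mathcal H$ is forward invariant. Inside it, $|s_{t+1}|^{2-L}\le|s_t|^{2-L}+O(1)$. This gives the lower bound in (3.1) and proves conclusion 2.

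Now fix a constant step. Let $\mathcal E$ be the relatively closed set of points of $\mathcal N$ whose orbits never enter $\mathcal H$. On $\mathcal E$, inequality (B.2) gives $|z^+|^2\le(1-a\gamma)|z|^2$. Since $\kappa s^{2L-2}\le|z|^2$ there, these orbits satisfy $|u_t|=O(\vartheta^t)$ for a fixed $\vartheta<1$.

The matrix (B.1) is diagonalizable. Apart from the simple eigenvalue $1$, its eigenvalues lie in $(0,\vartheta']$ for some $\vartheta'<1$. Use the maximum norm in an eigenbasis, and choose $\epsilon>0$ with $1-\epsilon>\max(\vartheta,\vartheta'+\epsilon)$. Take a smaller sublevel set $\mathcal N'$ inside a ball on which $\|D\phi_\gamma-D\phi_\gamma(0)\|\le\epsilon$.

Suppose that the difference of two points of $\mathcal N'$ attains its norm in the coordinate of the eigenvalue $1$. The difference of their images then does too, and its norm is at least $1-\epsilon$ times as large. Such a nonzero difference cannot decay like $\vartheta^t$. So each line parallel to the $s$-axis meets $\mathcal E\cap\mathcal N'$ at most once. By Fubini's theorem, this set is null.

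Every orbit in the basin reaches $\mathcal H$ or $\mathcal E\cap\mathcal N'$. For small $\gamma$, the map $\phi_\gamma$ is $C^1$-close to the identity and hence a local diffeomorphism. Iterated preimages of a null set are therefore null. This proves conclusion 1. ∎

*Proof of Lemma 3.6.* If $S$ projects onto the graph of $W$, then
$$\operatorname{tr}(S\Gamma)=\operatorname{tr}\Gamma_{11}+2\langle W,\Gamma_{21}\rangle+\langle W,\ \Gamma_{22}W-W\Gamma_{11}\rangle+O(\|W\|^3).$$
For small $a$, this is uniformly strongly concave, respectively convex, near $W=0$. Its extreme value differs from its value at $0$ by an amount comparable to the squared gradient at $0$. ∎

## Appendix C. Proof of Proposition 3.3

Lemma 2.1 and compactness give the hypotheses on the sequence in Theorem A.4, as in [8]. It remains to bound $\theta$.

Let $k=\min(r,m)$. For $Q\in\mathbb R^{n\times k}$, put $P(Q)=QQ^\top$ if $k=r$, and $P(Q)=I-QQ^\top$ otherwise. The polynomial $F(Q)=\langle X,X\circ P(Q)\rangle$ has degree at most $2d$, and equals $f(P(Q))$ when $Q^\top Q=I$. Its gradient is $2SQ$ for a symmetric matrix $S=S(Q)$. For symmetric $\Lambda$, define
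$$\mathcal L(Q,\Lambda)=F(Q)-\langle\Lambda,\ Q^\top Q-I\rangle .$$

At points with $Q^\top Q=I$ and $\Lambda=Q^\top SQ$, we have $\mathcal L=f$ and
$$|\nabla\mathcal L|=2\|(I-QQ^\top)SQ\|\asymp\|\operatorname{grad}f\|.$$
The number of variables is $nk+k(k+1)/2\le3rm$. Theorem A.3 gives $1/\theta\le(6d)^{3rm}$ at every critical point, and Theorem A.4 applies. ∎

## Appendix D. Proofs of Lemmas 3.7–3.12

*Proof of Lemma 3.7.* The linear parts of (S1)–(S3) are independent and leave only $s=z_0^1$ free. So these equations are regular for a curve parametrized by $s$. We restrict to this curve and fix $\beta$.

A term of $C_{j,j+2i}$ multiplies an entry on superdiagonal $i'$ of $A$ by an entry on superdiagonal $2i-i'$ of $B$. For $i'=i$, the term is $z_\tau^2$. Otherwise one factor lies above superdiagonal $i$, so it is zero or equals some $z_{\tau'}$ with $\tau'>\tau$. Thus
$$c_\tau=z_\tau^2+\sum z_{\tau'}z_{\tau''},\qquad \tau'>\tau\text{ in each term}.$$
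In particular, $c_{N-1}=z_{N-1}^2$.

We claim that $z_{\tau+1}=z_\tau^2\cdot\text{unit}$, and argue by downward induction on $\tau$. By the induction hypothesis, $z_{\tau+1}$ divides every $z_{\tau'}$ with $\tau'>\tau$. Each $z_{\tau''}$ vanishes at $s=0$. So (S2) reads $z_{\tau+1}(1+O(s))=z_\tau^2$, which proves the claim.

It follows that $c^\beta_{N-1}$ is a unit times $(z_0^\beta)^{2^N}$. By (S3), the left side of (S4) is a unit times $s^{2^{bN}}$. ∎

*Proof of Lemma 3.8.* For $r\le2$, use Example 3.13. Otherwise write $v=(x,y)\in\mathbb R^r\oplus\mathbb R^m$, and consider subspaces $y=Zx$ near $Z=0$. The equation $g\circ P=0$ generates the same ideal as the coefficients of $g(x,Zx)$. A linear relation among the entries of $y$ becomes a quadric after multiplication by $x_1$.

Choose the largest $\rho=3h-2$ with $3\rho\le r$ and $12\rho^2\le m$. Then $\rho=\Theta(r)$. Select disjoint subvectors $\xi_1,\xi_2,\xi_3\in\mathbb R^\rho$ of $x$.

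*Storing an array.* Arrange $3\rho^2$ entries of $y$ into $\rho\times\rho$ matrices $Y_1,Y_2,Y_3$, and impose
$$Y_1^\top\xi_2=Y_2^\top\xi_1,\qquad Y_1\xi_3=Y_3^\top\xi_1,\qquad Y_2\xi_3=Y_3\xi_2 .$$
These equations are linear in $Z$. We claim that their solutions are exactly
$$Y_1[j,\beta]=\sum_ia_{ij\beta}\,\xi_{1,i},\qquad Y_2[i,\beta]=\sum_ja_{ij\beta}\,\xi_{2,j},\qquad Y_3[i,j]=\sum_\beta a_{ij\beta}\,\xi_{3,\beta},$$
where $a$ is an arbitrary $\rho\times\rho\times\rho$ array.

Such matrices clearly are solutions. Conversely, set $\xi_1=0$. Comparing coefficients in $Y_1^\top\xi_2=0$ shows that $Y_1$ involves no variable outside $\xi_1,\xi_2$. Likewise, $Y_1\xi_3=0$ shows that it involves none outside $\xi_1,\xi_3$. So $Y_1$ depends only on $\xi_1$. The same argument applies to $Y_2$ and $Y_3$. The equations then say that the three coefficient arrays agree, which proves the claim.

*Multiplying slices.* A *group* stores four such arrays $A,B,C,D$, with matrix slices indexed by $\beta$. For each $\beta$, impose the quadric
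$$\sum_lY_1^A[l,\beta]\,Y_2^B[l,\beta]=\sum_jY_1^C[j,\beta]\,\xi_{2,j}.$$
It says that $\xi_1^\top A^\beta B^\beta\xi_2=\xi_1^\top C^\beta\xi_2$. These equations are regular for the graph $C^\beta=A^\beta B^\beta$.

*Linking.* A linear relation among the entries of $Y_3^A,\dots,Y_3^D$ imposes that relation on the slices, for every $\beta$ at once. In this way we impose (S1), (S2), and the condition that $D^\beta$ has $c^\beta_{N-1}$ in position $(0,0)$ and zeros elsewhere.

By (S1), column $0$ of $A^\beta$ contains only $z_0^\beta$. Hence
$$Y_1^A[0,\beta]=z_0^\beta\,\xi_{1,0},\qquad Y_1^D[0,\beta]=c^\beta_{N-1}\,\xi_{1,0}.$$
So (S3) and (S4) are also linear relations among entries of $y$, even when consecutive slices belong to different groups.

Use $\lfloor m/(12\rho^2)\rfloor$ groups, number all their slices consecutively, and set the unused entries of $y$ to zero. This realizes (S1)–(S4) with $b=\Theta(m/\rho)$. Since $bh^2=\Theta(rm)$, Lemma 3.7 finishes the proof. ∎

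*Proof of Lemma 3.9.* Replacing $P$ by $I-P$, assume $r\le m$. Take the largest $\rho=3h-2$ with $\rho\le\max(1,r/3)$, and put $b=\lfloor(m-\rho)/(2\rho)\rfloor$. Then $b\ge1$ and $bh^2=\Theta(rm)$.

Require $P$ to fix $r-\rho$ coordinate vectors and to annihilate $m-\rho-2\rho b$ others. These affine equations are regular for the Grassmannian of rank-$\rho$ projectors on $\mathbb R^\rho\oplus\mathbb R^\rho\oplus\mathbb R^{2\rho b}$.

On this Grassmannian, impose the block equations $P_{11}=\frac12I$ and $P_{21}=P_{21}^\top$. They hold on the submanifold
$$P=QQ^\top,\qquad Q=\frac1{\sqrt2}\begin{pmatrix}I\\(I-W^\top W)^{1/2}\\W\end{pmatrix},$$
with $W$ near $0$. At $W=0$, the complementary tangent directions move $Q$ by $2^{-1/2}(H;-H;0)$. The differentials of the equations in these directions are $\frac12(H+H^\top)$ and $H^\top-H$. So the equations are regular.

On this submanifold, $2P_{31}=W$ and $2P_{33}=WW^\top$. Let $W$ be the stack of all the matrices $A^\beta$ and $(B^\beta)^\top$. Each $A^\beta B^\beta$ is then a block of $WW^\top$. Thus (S1)–(S4) are linear in $P$, and Lemma 3.7 applies. ∎

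*Proof of Lemma 3.10.* Put $Y=|v|^{d-4}\sum g_i^2$ and $E(P)=\sum\|g_i\circ P\|^2$. For $P=QQ^\top$, the form $|v|^d\circ Q$ is $|\xi|^d$ on $\mathbb R^r$, whatever $Q$ is. Therefore
$$f=f_0-2\varepsilon\langle|\xi|^d,\ Y\circ Q\rangle+\varepsilon^2\|Y\circ Q\|^2 .$$
Rotation invariance gives $|\xi|^d=\kappa\,\mathbb E\langle\omega,\xi\rangle^d$, with $\kappa>0$ and $\omega$ uniform on the unit sphere. So the inner product equals $\kappa\sum_i\mathbb E\,g_i(Q\omega)^2\asymp E(P)$. Also $\|Y\circ Q\|=O(E(P))$, and $E$ is bounded. Hence $f_0-f\asymp E$ for small $\varepsilon$.

Now let $\omega$ be uniform on the sphere in $\mathbb R^n$. The map $\psi\mapsto\mathbb E[\psi(\omega)\,\omega^{\otimes d}]$ on forms of degree $d$ is injective, since pairing the image with $\psi$ gives $\mathbb E\psi^2$. It is therefore onto, and
$$X=\mathbb E\big[(\kappa'-\varepsilon\psi(\omega))\,\omega^{\otimes d}\big]$$
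for some $\kappa'>0$ and some $\psi$. The weight is positive for small $\varepsilon$. By Carathéodory's theorem, $X$ is a finite positive combination of $d$-th powers. Rescaling the vectors makes the weights equal. ∎

*Proof of Lemma 3.11.* Since $\operatorname{tr}P=r$, we may take $E$ homogeneous of degree two. For symmetric $A,B$, the functions $\operatorname{tr}(PAPB)$ include every $P_{ik}P_{jl}+P_{il}P_{jk}$. These are the pairwise sums of the three pairings of $i,j,k,l$, so they span all quadratic monomials in $P$.

Let $F_j$ be an orthonormal basis of the symmetric matrices. Then
$$-E(P)=\sum_{i,j}H_{ij}\operatorname{tr}(PF_iPF_j)$$
for some symmetric matrix $H$. Moreover, $\sum_j\operatorname{tr}(PF_jPF_j)=r(r+1)/2$ is constant, being the trace of the projector $A\mapsto PAP$. Add a multiple of the identity to make $H$ positive semidefinite, and diagonalize it. ∎

*Proof of Lemma 3.12.* Write $f=M^2f_0+Mf_1+f_2$, and let $\mathcal M=\{I_\ell\oplus P'\}$. Let $\Pi$ project onto $\mathbb R^\ell$. We have $f_0=\sum_{i,j\le\ell}P_{ij}^d$, which equals $\ell$ on $\mathcal M$. In general,
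$$\ell-f_0\ \ge\ \ell-\sum_{i,j\le\ell}P_{ij}^2\ \ge\ \ell-\operatorname{tr}(\Pi P)=\|(I-P)\Pi\|^2\asymp\operatorname{dist}(P,\mathcal M)^2 .$$

The reflection $v\mapsto-v$ preserves each $f_i$, fixes $\mathcal M$, and acts as $-1$ on its normal spaces. So every $f_i$ has zero normal derivative along $\mathcal M$. If $\bar P\in\mathcal M$ is nearest to $P$, then $f_i(P)-f_i(\bar P)=O(\operatorname{dist}(P,\mathcal M)^2)$. For large $M$, it follows that
$$f(\bar P)-f(P)\asymp\operatorname{dist}(P,\mathcal M)^2$$
on the whole Grassmannian.

On $\mathcal M$ we have $f_1=2\sum_iY(e_i,0)=0$, so $f=M^2\ell+\|Y\circ P\|^2$ there. The given maximizer is therefore global on $\mathrm{Gr}(n,r)$, and (3.2) holds in tubular coordinates around it. ∎
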